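# How Stable Are Low Rank Kernel Embeddings? Conditioning and Chaos in the SVD Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank kernel embeddings are computed by a sweep of truncated singular value decompositions. How well the output fits is understood, but how far it moves when the input is perturbed is not, unless the model is correctly specified. We determine the worst-case condition number of the sweep within a factor of two, for every order, rank and sequence of singular value ratios. The estimation error then admits a bound that is independent of the number of variables but exponential in the misspecification, and no estimator of the output avoids this exponential. We also show that the sweep can be chaotic. It can run the angle doubling map, and it is then exponentially ill conditioned throughout a ball of inverse polynomial radius, although every single truncation is well conditioned.

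## 1 Introduction

The kernel embedding of a distribution of $d$ variables is a tensor of order $d$, and latent variables give its reshapings low rank. Song and Dai [1] exploit this by compressing the embedding with a sequence of truncated singular value decompositions (SVDs). The same sweep is the standard way to compute tensor trains and related formats [2, 3, 4]. Its fit is nearly optimal even when the latent structure is misspecified.

A good fit, however, does not mean that a sample returns the same low rank model as the population. Theorem 3 of [1] bounds the distance between the two by $((1+\lambda)/\lambda)^{d-2}$ times the sampling error, where $\lambda$ bounds the $r$-th singular values of the reshapings from below. That statement needs a gap hypothesis, since for $d=2$ it would make the truncated SVD nonexpansive. Its authors also report seeing no exponential growth in practice. This leads to our question: *if every truncation in the sweep is well conditioned, can the sweep be ill conditioned, and by how much?*

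A small example shows that it can. Take $d-1$ independent bits, each equal to one with probability $1/3$, and append their parity. At every step of the rank one sweep, the retained singular value is twice the discarded one. Yet a small probability of the wrong parity is amplified by at least $1.49^{d-1}$, which exceeds $10^{10}$ for $d=60$.

This example is the worst possible, up to a factor of two. If $t_j$ is the ratio of the first discarded to the last retained singular value at step $j$, the worst-case condition number lies between $G$ and $2G$, where

$$G=\prod_j g(t_j),\qquad g(t)=\frac{\sqrt{1+t^2}}{1-t^2}. \tag{1}$$

The closest earlier results concern a single truncation, whose derivative is known and whose condition number is $1/(1-t)$ [5, 6, 7]. Multiplying these numbers gives an exponent of order $\sum_jt_j$, which can grow like $\sqrt d$ at a fixed model error. The exponent in (1) has order $\sum_j t_j^2$, which cannot. For whole sweeps, the perturbation analyses we know of start from an exactly low rank tensor [8, 9, 10]. Agnostic guarantees [2, 3, 11] control the fit of the output but not its location, and the condition numbers of [12] concern perturbations of the cores. Exponential factors also occur in error bounds for dynamical low rank approximation [13].

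A second contribution is to view the sweep as a dynamical system and to show that it can have an expanding attractor. Exponential instability is therefore not confined to exceptional inputs, and small noise does not remove it.

After fixing notation, we compute the condition number and derive upper and lower bounds on the sample size. We then construct chaotic embeddings, and close with a stable variant of the sweep.

## 2 Low Rank Decomposition of Kernel Embeddings

Let $k$ be a kernel with $k(x,x)\le1$, feature map $\phi$ and separable feature space $\mathcal F$. The embedding of $(X_1,\dots,X_d)$ is $\mathcal C=\mathbb E[\otimes_j\phi(X_j)]$, and $\bar{\mathcal C}$ is the corresponding average over $n$ independent samples. We write $\|\cdot\|$ for the generalized Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

---
**Algorithm 1** The SVD sweep $\Phi$

**In**: a tensor $B_0=\mathcal C$, a rank $r$, and a schedule of $m$ groups of modes

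1. **for** $j=1,\dots,m$ **do**
2. &emsp;Reshape $B_{j-1}$ into a matrix $A_j$ whose rows are indexed by the $j$-th group.
3. &emsp;Let $U_j$ hold the $r$ leading left singular vectors of $A_j$.
4. &emsp;Set $B_j=U_j^\top A_j$. The group becomes one mode of dimension $r$.

**Out**: $\Phi(\mathcal C)=U_1\cdots U_mB_m$, each $U_j$ acting on its own mode

---

Schedules cover all leaves-to-root sweeps of a tree. The *caterpillar* schedule of [1] has $m=d-1$ and groups $X_j$ with the mode created last. Put $\widetilde{\mathcal C}=\Phi(\mathcal C)$, $\widehat{\mathcal C}=\Phi(\bar{\mathcal C})$ and

$$t_j=\frac{\sigma_{r+1}(A_j)}{\sigma_r(A_j)},\qquad \gamma=\min_j\big(\sigma_r(A_j)-\sigma_{r+1}(A_j)\big).$$

Call $\mathcal C$ *regular* if $\gamma>0$. Near a regular tensor, $\Phi$ is smooth and independent of the choice of bases. Its *condition number* $\kappa(\mathcal C)$ is the operator norm of its derivative. Since $\widetilde{\mathcal C}$ is an orthogonal projection of $\mathcal C$, the model error satisfies

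$$\|\mathcal C-\widetilde{\mathcal C}\|^2=\|\mathcal C\|^2-\|\widetilde{\mathcal C}\|^2=\sum_j\sum_{i>r}\sigma_i(A_j)^2. \tag{2}$$

For the caterpillar we will track $\rho_j=B_j^\top B_j$, an operator on the modes $j+1,\dots,d$. Let $[\cdot]_r$ keep the $r$ largest eigenvalues. Let $\operatorname{Tr}$ be the partial trace over the first mode, so that $\operatorname{Tr}(vv^\top)=\sum_sv_sv_s^\top$ for $v=\sum_se_s\otimes v_s$ with orthonormal $e_s$. Then

$$\rho_1=[A_1^\top A_1]_r,\qquad A_{j+1}^\top A_{j+1}=\operatorname{Tr}\rho_j,\qquad\rho_{j+1}=[\operatorname{Tr}\rho_j]_r. \tag{3}$$

The operator $\rho_{d-1}$ is the Gram operator of the last mode of $\widetilde{\mathcal C}$.

Our examples use finitely many *symbols*, meaning points with orthonormal features. To realize them with the Gaussian kernel $e^{-(x-x')^2/2}$, place the symbols at $L,2L,\dots$ and let $L\to\infty$. Their Gram matrix tends to the identity. Hence the embedding converges to the ideal one, up to orthogonal maps of the modes, which commute with $\Phi$. At regular tensors, strict inequalities therefore persist for large $L$.

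## 3 Condition Number of the Decomposition

**Theorem 1** *For every schedule and every regular $\mathcal C$,*

$$\kappa(\mathcal C)\le G+\sqrt{G^2-1}<2G.$$

*Conversely, for the caterpillar, every $r\ge1$ and all $t_1,\dots,t_{d-1}\in[0,1)$, some distribution on symbols has these ratios and satisfies $\kappa(\mathcal C)\ge G$.*

**Proof** *One step.* We use the known derivative of a truncation [5]. Drop the index $j$ and write $A=\sum_i\sigma_iu_iv_i^\top$, padding with zeros so that $(u_i)$ and $(v_i)$ are bases. Along a curve of inputs, choose the basis $U$ so that $U^\top\dot U=0$. For $i\le r<l$ put

$$a=u_i^\top\dot Av_l,\qquad b=u_l^\top\dot Av_i,\qquad t=\sigma_l/\sigma_i\le t_j.$$

Differentiating the invariance of the range of $U$ under $AA^\top$ gives $u_l^\top\dot u_i=(\sigma_ib+\sigma_la)/(\sigma_i^2-\sigma_l^2)$. Since $\dot B=U^\top\dot A+\dot U^\top A$,

$$(\dot Bv_l)_i=\frac{a+tb}{1-t^2},\qquad u_l^\top\dot UBv_i=\frac{ta+b}{1-t^2}. \tag{4}$$

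The leading $r\times r$ block of $\dot A$ passes unchanged into $\dot B$. The block $\dot A_\perp$ with both indices above $r$ is not used. Summing over the pairs $(i,l)$ gives

$$\|\dot B\|^2\le g(t_j)^2\big(\|\dot A\|^2-\|\dot A_\perp\|^2\big), \tag{5}$$

$$\|\dot UB\|^2+\kappa^2\|\dot B\|^2\le N(\kappa,t_j)^2\|\dot A\|^2\qquad(\kappa\ge1). \tag{6}$$

Here $N(\kappa,t)$ is the larger singular value of $\frac1{1-t^2}\begin{pmatrix}\kappa&\kappa t\\t&1\end{pmatrix}$. It is at least $\kappa$ and increases with $t$.

Let $N_0$ be the smaller singular value. The Frobenius norms of this matrix and its inverse give

$$N^2+N_0^2=g(t)^2(\kappa^2+1),\qquad N^{-2}+N_0^{-2}=(1+t^2)(1+\kappa^{-2}).$$

Add these equations and use $N_0^2+N_0^{-2}\ge2$ and $1+t^2\le g(t)^2$. The result is

$$N+N^{-1}\le g(t)\,(\kappa+\kappa^{-1}). \tag{7}$$

*A sweep decreases the Gram operator of each mode.* We argue by induction on its length, writing the output as $U\Phi'(U^\top A)$. For a mode outside the first group, neither $U^\top$ nor $\Phi'$ increases the Gram operator, and $U$ preserves it. The Gram operator of the first group as a whole is at most $UU^\top AA^\top UU^\top\preceq AA^\top$. Taking partial traces gives the claim for the modes inside it.

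*Upper bound.* Let $\Phi_j$ be the sweep consisting of steps $j+1,\dots,m$, with $\Phi_m$ the identity. Then $\Phi_{j-1}(A_j)=U_j\Phi_j(B_j)$ has derivative

$$\dot U_j\Phi_j(B_j)+U_j\,D\Phi_j[\dot B_j]. \tag{8}$$

The two terms are orthogonal, and $\|\dot U_j\Phi_j(B_j)\|\le\|\dot U_jB_j\|$ by the preceding paragraph. By (6), the norm of $D\Phi_j$ is at most $\kappa_j$, where $\kappa_m=1$ and $\kappa_{j-1}=N(\kappa_j,t_j)$. By (7), $\kappa_0+\kappa_0^{-1}\le2G$, which is the stated bound.

*Lower bound.* Let $r=1$. Set $E_{d-1}=e_0$, $O_{d-1}=e_1$ and

$$E_{j-1}=\frac{e_0\otimes E_j+t_je_1\otimes O_j}{\sqrt{1+t_j^2}},\qquad O_{j-1}=\frac{e_0\otimes O_j+t_je_1\otimes E_j}{\sqrt{1+t_j^2}}.$$

Each pair $E_j,O_j$ is orthonormal. Take $\mathcal C\propto E_0$, the law of independent bits with odds $t_j$ followed by their parity, and take $\dot{\mathcal C}=O_0$. Inductively $B_j\propto E_j$, and step $j$ has ratio $t_j$. In (4) we have $(a,b)\propto(1,t_j)$, so $\dot B_j=g(t_1)\cdots g(t_j)\,O_j$. By (8), the derivative of the output has norm at least $\|\dot B_{d-1}\|=G$.

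For larger $r$, add $r-1$ heavy atoms on new symbols and normalize. Every step retains them. ∎

## 4 Performance Guarantees

Theorem 1 extends to finite perturbations, within a radius that also has no explicit dependence on $d$ (see Appendix A for the proof).

**Theorem 2** *Let $\mathcal C$ be regular and suppose $\Delta:=\|\bar{\mathcal C}-\mathcal C\|\le\gamma/(25\,G\log(eG))$. Then $\bar{\mathcal C}$ is regular and $\|\widehat{\mathcal C}-\widetilde{\mathcal C}\|\le4G\Delta$.*

By McDiarmid's inequality, $\Delta\le(1+\sqrt{2\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$. A correctly specified model has $G=1$, so its estimation error is at most $4\Delta$ once $\Delta\le\gamma/25$.

For misspecified models, consider the caterpillar. Let $\mathcal P_d(\epsilon,\lambda)$ be the class of distributions with $\|\mathcal C-\widetilde{\mathcal C}\|\le\epsilon$ and with $\sigma_r(A_j)\ge\lambda$ and $t_j\le1/2$ at every step. Since $\log g(t)\le2t^2$ for $t\le1/2$, equation (2) gives

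$$G\le\exp\big(2\min\{d/4,\ \epsilon^2/\lambda^2\}\big),\qquad\gamma\ge\lambda/2.$$

Thus the number of variables stops mattering once it exceeds $4\epsilon^2/\lambda^2$. For $\epsilon\ge\lambda$, Algorithm 1 estimates $\widetilde{\mathcal C}$ within $\epsilon/100$, with probability $0.9$, from $\lambda^{-2}\exp(O(\min\{d,\epsilon^2/\lambda^2\}))$ samples. The order of this exponent is optimal among all estimators (see Appendix B).

**Theorem 3** *Take the Gaussian kernel and $r=2$. Suppose $\epsilon\le1/2$ and*

$$M:=\min\{(d-2)/9,\ \epsilon^2/(16\lambda^2)\}\ge32.$$

*There are two distributions in $\mathcal P_d(\epsilon,\lambda)$, supported on the same eight points, with the following property. If $n\le e^{M/4}$, every estimator of $\widetilde{\mathcal C}$ has error at least $\epsilon/100$ with probability at least $1/4$ under one of them.*

For example, with $\epsilon=1/2$ and $\lambda=d^{-1/2}$, constant accuracy requires $e^{\Omega(d)}$ samples. The embedding $\mathcal C$ itself requires only $O(1)$.

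Rank two is the smallest rank at which this happens. For $r=1$ we have $\|B_{j-1}\|^2\ge(1+t_j^2)\|B_j\|^2$. Also $g(t)\le(1+t^2)^2$ for $t\le1/2$, so $G\le(1+\epsilon^2/\lambda^2)^2$.

## 5 Chaotic Kernel Embeddings

The preceding examples sit on an unstable trajectory, and one might hope that a small perturbation moves any input to a well conditioned one. This hope fails.

**Theorem 4** *Take the Gaussian kernel, the caterpillar and $r=5$. There is a constant $c$ such that, for all large $d$, a family of distributions $P_\omega$ on $\mathbb R^d$, $\omega\in\mathbb R/2\pi\mathbb Z$, with embeddings $\mathcal C_\omega$ has the following properties.*

*(a) Every tensor within distance $d^{-c}$ of some $\mathcal C_\omega$ satisfies $t_j\le0.997$ and $\sigma_r(A_j)\ge1/(100d^2)$ at every step, and has condition number at least $2^dd^{-c}$.*

*(b) If $\omega$ is uniform and $n\le4^d/320$, every estimator of $\Phi(\mathcal C_\omega)$ has error at least $1/(150d^2)$ with probability at least $1/4$.*

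In particular, once $n$ exceeds a polynomial in $d$, the empirical embedding is itself exponentially ill conditioned with high probability.

The construction stores an angle in the weakest retained singular vector. Each step doubles the angle, and a reservoir replaces the mass lost to truncation.

**A signed tensor that doubles angles.** Let $u_\varphi=(\cos\varphi,\sin\varphi)$ and $\beta=1/128$. In $\mathbb R^3$, with coordinates $a=0,1,2$, put

$$x_\varphi=(1,u_\varphi)/\sqrt2,\qquad f_l=(0,u_{l\pi/4}),\qquad y_l=(1,u_{l\pi/2})\qquad(l=0,1,2,3).$$

Define positive weights by $(w_a^2)=(1,1-8\beta,1-8\beta)$ and $(\mu_a^2)=(1-3\beta,1-2\beta,1-2\beta)$. We use twelve symbols $\mathtt r,\mathtt z,\mathtt i_a,\mathtt o_a,\mathtt m_l$. Start from $Z_{d-1}=\mathtt z$, $R_{d-1}=d\,\mathtt r$ and $\Psi_{d-1}x=\sum_ax_a\mathtt o_a$, and set

$$\begin{aligned}
Z_{j-1}&=\mathtt z\otimes Z_j,\\
R_{j-1}&=\mathtt r\otimes R_j+\textstyle\sum_a\mu_a\,\mathtt i_a\otimes\Psi_je_a,\\
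\Psi_{j-1}x&=\textstyle\frac18\sum_l\langle f_l,x\rangle\,\mathtt m_l\otimes\Psi_jy_l+\sum_aw_ax_a\,\mathtt o_a\otimes Z_j.
\end{aligned}$$

Each $\Psi_j$ is an isometry, because $\sum_lf_lf_l^\top=\operatorname{diag}(0,2,2)$ and $\|y_l\|^2=2$. Their first symbols show that $R_j$, $Z_j$ and the range of $\Psi_j$ are mutually orthogonal.

For $x=(x_0,\varrho u_\varphi)$ we have $\langle f_l,x\rangle^2=\frac{\varrho^2}2(1+\cos(2\varphi-l\pi/2))$. Therefore

$$\operatorname{Tr}\big(R_jR_j^\top+\Psi_jxx^\top\Psi_j^\top\big)=R_{j+1}R_{j+1}^\top+\Psi_{j+1}J(x)\Psi_{j+1}^\top+\Big(\sum_aw_a^2x_a^2\Big)Z_{j+1}Z_{j+1}^\top, \tag{9}$$

where

$$J(x)=\operatorname{diag}(\mu_a^2)+2\varrho^2\beta\begin{pmatrix}2&u_{2\varphi}^\top\\u_{2\varphi}&I\end{pmatrix}.$$

At $x=x_\varphi$, the matrix $J$ has eigenvalues $1$, $1-\beta$ and $1-2\beta$, with leading eigenvector $x_{2\varphi}$. The last coefficient in (9) is $1-4\beta$. So keeping two eigenvalues reproduces the same form with the angle doubled. Put

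$$S_\omega=e_1\otimes R_1+e_2\otimes\Psi_1x_\omega,$$

where $e_1,e_2,e_3$ now denote three symbols of the first mode.

**Making it a distribution.** Define nonnegative tensors by $\bar R_{d-1}=\mathtt r$, $\bar\Psi_{d-1}=\sum_a\mathtt o_a$ and

$$\bar R_{j-1}=\mathtt r\otimes\bar R_j+\sum_a\mathtt i_a\otimes\bar\Psi_j,\qquad\bar\Psi_{j-1}=\frac18\sum_l\mathtt m_l\otimes\bar\Psi_j+\sum_a\mathtt o_a\otimes Z_j.$$

Let $D=e_1\otimes\bar R_1+e_2\otimes\bar\Psi_1+e_3\otimes Z_1$. Induction gives three facts.

- If $|x_0|\le1$ and $x_1^2+x_2^2\le1$, then $|\Psi_jx|\le\bar\Psi_j$ entrywise. Hence $|S_\omega|\le dD$.
- The entries of $\bar\Psi_j$ sum to at most $6$. Hence those of $D$ sum to at most $18d$.
- At cut $j$, the right Gram operator of $D$ is a combination of $\bar R_j\bar R_j^\top$, $\bar\Psi_j\bar\Psi_j^\top$ and $Z_jZ_j^\top$ with coefficients at least one. These three vectors are orthogonal and have norm at least one.

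Attach a sign $s$ to the first symbol and a sign $s'$ to the last, and let

$$P_\omega\propto2dD+ss'S_\omega.$$

Use the basis $(1,\pm1)/\sqrt2$ for each sign. Then $\mathcal C_\omega=\nu\,(2dD\oplus S_\omega)$, where $\nu\ge1/(72d^2)$ does not depend on $\omega$. The two summands are orthogonal on both sides of every cut.

By (3) and (9), the rank five sweep gives $\rho_j=\nu^2\rho_j^\circ(2^{j-1}\omega)$, where

$$\rho_j^\circ(\varphi)=H_j+\psi\psi^\top,\qquad\psi=\Psi_jx_\varphi. \tag{10}$$

Here $H_j$ collects $R_jR_j^\top$ and the contribution of $D$. It has rank four and is independent of $\varphi$, and its nonzero eigenvalues are at least $d^2$. At every step, $\sigma_5(A_j)=\nu$ and $t_j^2\le1-\beta$.

Appendix C shows that the circles (10) attract nearby trajectories well enough for the doubling to persist, and completes the proof.

## 6 A Stable Decomposition

The instability belongs to the algorithm, and a different low rank target avoids it. Bachmayr and Schneider [14] showed that successive soft thresholding of reshapings is nonexpansive. The following is a short consequence of their idea.

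Let $\tau_j$ be the $(r+1)$-th singular value of the *input* tensor, reshaped along the split of the variables used at step $j$. Let $\epsilon_j$ be the rank $r$ approximation error of that reshaping. Define $\Phi^{\rm soft}$ by replacing each retained singular value $\sigma$ at step $j$ with $(\sigma-\tau_j)_+$.

**Proposition 5** *For all tensors, with no gap assumption,*

$$\|\Phi^{\rm soft}(\mathcal C)-\Phi^{\rm soft}(\bar{\mathcal C})\|\le(1+m\sqrt r)\|\mathcal C-\bar{\mathcal C}\|,\qquad\|\mathcal C-\Phi^{\rm soft}(\mathcal C)\|\le\sqrt{r+1}\sum_j\epsilon_j.$$

**Proof** Each earlier step acts by a contraction on one side of split $j$, so it cannot increase the singular values there. Thus $\sigma_{r+1}(A_j)\le\tau_j$, and step $j$, viewed in the full space, is exactly soft thresholding of singular values.

For a fixed threshold this is the proximal map of a multiple of the nuclear norm, so it is nonexpansive. Raising the threshold by $\eta$ moves the result by at most $\sqrt r\,\eta$. The thresholds of the two inputs differ by at most $\|\mathcal C-\bar{\mathcal C}\|$, which gives the first bound. For the second, step $j$ moves the tensor by at most $(r\tau_j^2+\epsilon_j^2)^{1/2}\le\sqrt{r+1}\,\epsilon_j$. ∎

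## 7 Discussion and Conclusion

The stability of a low rank kernel embedding is governed by the product (1). With ratios at most $1/2$, the sweep is stable in any dimension when the model error is comparable to the smallest retained singular value. It can be exponentially unstable when the model error is much larger. These results concern which low rank model is returned, and the known guarantees on its fit remain valid.

Three issues remain open. First, the exponents obtained from Theorems 2 and 3 agree only up to a constant factor. Second, we prove chaos at rank five and do not know the smallest rank at which it occurs. Third, Proposition 5 has a weaker model error bound than Algorithm 1 and a Lipschitz constant linear in $d$. We do not know whether both dependences on $d$ can be removed at once.

# A Bounding the Estimation Error

**Proof of Theorem 2** Let $\mathcal C_s=\mathcal C+s(\bar{\mathcal C}-\mathcal C)$ for $s\in[0,1]$, with associated quantities $G_s$, $\gamma_s$ and $T_s=\sum_jt_j(s)^2$. Consider the largest initial interval on which $\gamma_s\ge\gamma/2$ and $G_s\le2G$. It is closed, by continuity applied to the steps in order.

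On this interval, telescoping (5) gives

$$\|\dot A_j\|\le G_s\Delta,\qquad\sum_j\|\dot A_{j,\perp}\|^2\le G_s^2\Delta^2.$$

Singular values are locally Lipschitz in $s$, and almost everywhere

$$|\dot\sigma_r(A_j)|\le\|\dot A_j\|,\qquad|\dot\sigma_{r+1}(A_j)|\le\|\dot A_{j,\perp}\|.$$

For the second inequality, choose bases $U_\perp,V_\perp$ of the discarded subspaces with $U_\perp^\top\dot U_\perp=0$ and $V_\perp^\top\dot V_\perp=0$. Then $\sigma_{r+1}$ is the spectral norm of $U_\perp^\top AV_\perp$, whose derivative is $\dot A_\perp$.

Now use $(\log g)'(t)\le3t/(1-t)$ and $|\dot t_j|\le(|\dot\sigma_{r+1}|+t_j|\dot\sigma_r|)/\sigma_r$. The Cauchy–Schwarz inequality yields

$$\Big|\frac{d}{ds}\log G_s\Big|\le\frac{3G_s\Delta}{\gamma_s}\big(\sqrt{T_s}+T_s\big).$$

Since $\log g(t)\ge\frac32t^2$, we have $\sqrt{T_s}+T_s\le\frac12+\log G_s\le1.2\log(eG)$. The derivative is therefore at most $14.4/25<\log2$. Each gap changes by at most $4G\Delta<\gamma/2$.

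Both constraints thus hold strictly, so the interval is all of $[0,1]$. Integrating Theorem 1 along it gives the bound $4G\Delta$. ∎

# B Bounding the Sample Size from Below

We use Le Cam's bound with Pinsker's inequality [15, Chapter 2], in this form. Suppose $n\chi^2(P',P)\le1/2$ and the targets under $P$ and $P'$ are at least $2\alpha$ apart. Then, for any estimator, the two probabilities of an error at least $\alpha$ sum to at least $1/2$.

**Proof of Theorem 3** *The distributions.* Put $\ell=d-2$, $h=\epsilon^2/\ell$ and $a_0=\epsilon^2/M$. Then $h\le a_0/9$ and $16\lambda^2\le a_0\le1/128$. Given $\xi=\sqrt{a_0}(\cos\theta_0,\sin\theta_0)$, draw three signs with probabilities

$$\tfrac18\big(1+s_0(\xi_1s_1+\xi_2s_2)\big).$$

The first variable is a symbol encoding $s_0$, and the last is a symbol encoding $(s_1,s_2)$. Each of the $\ell$ middle variables has feature $(e_0+s_1\sqrt h\,e_1)/\sqrt{1+h}$. These two features are realized by two points with kernel value $(1-h)/(1+h)$.

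*The recursion.* At every cut, the four possible tails are orthonormal. Identify their span with functions of $(s_1,s_2)$. The partial trace becomes $\rho\mapsto(\rho+hV\rho V)/(1+h)$, where $V$ is multiplication by $s_1$.

The map $V$ exchanges the planes with ordered bases $(1,s_1s_2)$ and $(s_1,s_2)$. Normalize these bases and identify both planes with $\mathbb R^2$. We claim that

$$\rho_{i+1}=\tfrac18(1+h)^{-i}\big(y_iy_i^\top\oplus x_ix_i^\top\big),\qquad0\le i\le\ell,$$

where $y_0=(1,0)$, $x_0=\xi$ and

$$x_{i+1}x_{i+1}^\top=[x_ix_i^\top+hy_iy_i^\top]_1,\qquad y_{i+1}y_{i+1}^\top=[y_iy_i^\top+hx_ix_i^\top]_1.$$

These are two coupled incremental PCA updates, as in [16].

Put $a_i=\|x_i\|^2$ and $b_i=\|y_i\|^2$. Both are nondecreasing, and $a_i+b_i\le(1+h)^i(1+a_0)\le2$. In each plane the larger eigenvalue is at least $a_0$, while the smaller is at most $2h\le2a_0/9$. So the sweep keeps one eigenvalue from each plane, which proves the claim.

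It also follows that $t_j<1/2$ and $\sigma_2(A_j)^2\ge e^{-1/4}a_0/8>\lambda^2$. By (2),

$$\|\mathcal C-\widetilde{\mathcal C}\|^2=\tfrac18\big(1+a_0-(1+h)^{-\ell}(a_\ell+b_\ell)\big)\le\epsilon^2/7. \tag{11}$$

Hence every choice of $\theta_0$ gives a member of $\mathcal P_d(\epsilon,\lambda)$.

*Two trajectories.* Let $P$ have $\theta_0=\pi/2$. Then $x_i$ and $y_i$ never change. Let $P'$ have $\cot\theta_0=e^{-M/8}$. For $P'$, let $\theta_i$ be the acute angle between $x_i$ and $y_i$, and put $z_i=\cot\theta_i$.

Since $a_i>hb_i$ and $b_i>ha_i$, each vector turns toward the other by at most $\theta_i/2$. The eigenvector equation gives $x_{i+1}\propto(a_{i+1}I-hy_iy_i^\top)^{-1}x_i$. Therefore

$$z_{i+1}\ge\frac{z_i}{1-hb_i/a_{i+1}}. \tag{12}$$

The Rayleigh quotients at $x_i$ and $x_{i+1}$ give

$$hb_i\cos^2\theta_i\le a_{i+1}-a_i\le hb_i\min\{1,z_{i+1}^2\}. \tag{13}$$

Let $q=\lceil\ell/2\rceil$ and suppose $z_q\le1$. For $i<q$, inequalities (12), (13) and $a_{i+1}\le\frac54a_i$ imply

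$$z_{i+1}^2-z_i^2\ge z_{i+1}^2\frac{hb_i}{a_{i+1}}\ge\frac{a_{i+1}-a_i}{a_{i+1}}\ge\frac45\log\frac{a_{i+1}}{a_i}.$$

Summing gives $a_q\le e^{5/4}a_0<4a_0$. Then (12) gives $z_q>z_0e^{qh/(4a_0)}\ge1$, a contradiction. So $z_i>1$ for all $i\ge q$, and (13) gives

$$a_\ell\ge a_0+\lfloor\ell/2\rfloor h/2\ge a_0+0.24\,\epsilon^2.$$

*Separation.* By (11), the squared model errors of $P$ and $P'$ differ by at least $0.0225\,\epsilon^2$. The model errors sum to less than $\epsilon$, so they differ by at least $0.0225\,\epsilon$. The embeddings themselves are within $\sqrt{a_0/8}\,z_0\le0.0012\,\epsilon$ of each other. Hence the two outputs are more than $\epsilon/50$ apart.

All eight probabilities are at least $1/16$, so $\chi^2(P',P)\le2a_0z_0^2\le e^{-M/4}/2$. Le Cam's bound completes the proof. ∎

# C Persistence of Angle Doubling

We work with symbols. The convergence described in Section 2 is uniform in $\omega$, so the conclusions transfer to the Gaussian kernel.

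**Proof of Theorem 4(b)** Let $\omega'=\omega+2^{2-d}\pi$. The final angles in (10) are $\varphi=2^{d-2}\omega$ and $\varphi+\pi$, and $x_\varphi\perp x_{\varphi+\pi}$. Contracting the last mode of the two outputs with $\Psi_{d-1}x_\varphi$ gives tensors of norms $\nu$ and $0$. The outputs are therefore at least $\nu>1/(75d^2)$ apart.

Entrywise, $|S_\omega-S_{\omega'}|\le|\omega-\omega'|D$ and $2dD+ss'S_\omega\ge D$. Hence $\chi^2(P_{\omega'},P_\omega)\le|\omega-\omega'|^2\le160\cdot4^{-d}$. Apply Le Cam's bound and average over $\omega$. ∎

**Proof of Theorem 4(a)** We use the invariant cone method of hyperbolic dynamics [17]. Divide all tensors by $\nu$, which leaves condition numbers unchanged. Below, $K,K'\ge1$ are absolute constants. The letter $\Lambda$ denotes a bound polynomial in $d$, uniform in $j$ and $\varphi$, which may change from line to line.

Consider $T(\rho)=[\operatorname{Tr}\rho]_5$ on symmetric operators with the trace norm $\|\cdot\|_1$. The partial trace is a contraction in this norm. Within distance $\beta/8$ of $\rho_j^\circ(\varphi)$,

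$$T(\rho)=\frac1{2\pi i}\oint z\,(z-\operatorname{Tr}\rho)^{-1}dz,$$

over a contour of size at most $\Lambda$ that stays $\beta/4$ away from the spectrum. So the first two derivatives of $T$ are bounded by $\Lambda$ there. The same holds for $\mathcal C\mapsto\rho_1$ within distance $1/\Lambda$ of $\mathcal C_\omega$.

*Coordinates at $(j,\varphi)$.* Write $H_j=F^\top F$, where $F$ has four orthogonal rows, and let $Q$ project onto $\ker H_j$. Decompose a symmetric operator $X$ as

$$X=(F^\top Y+Y^\top F)+W+(\psi\zeta^\top+\zeta\psi^\top).$$

Here the first term is $X-QXQ$, with $Y$ of least norm, while $W=QWQ$, $W\psi=0$ and $Q\zeta=\zeta$.Let $\mathcal V_j$ be the span of $Z_j$ and the range of $\Psi_j$, taken in the summand $S_\omega$. Write

$$\zeta=\zeta_\perp+\Psi_j(\xi_0,\xi_1u_\varphi)+\xi_2Z_j+\tau\,\partial_\varphi\psi,\qquad\zeta_\perp\perp\mathcal V_j.$$

The number $\tau$ is the coordinate along the circle. We measure the remaining parts by

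$$p_0=\|Y\|,\quad p_1=\|W\|_1,\quad p_2=\|\zeta_\perp\|,\quad p_3=|\xi_1|,\quad p_4=|\xi_0|+|\xi_2|.$$

The rows of $F$ have norm at least $d$, so $p_0\le\|X\|_1/d$.

*The derivative on the circle.* Let $X'=DT(\rho_j^\circ(\varphi))X$, and use primes for all objects at $(j+1,2\varphi)$. We claim that

$$\begin{aligned}
p_0'&\le(1+K/d)\,p_0+(K/d)(p_1+\dots+p_4),\\
p_i'&\le\tfrac12p_i+K(p_0+\dots+p_{i-1})\qquad(1\le i\le4),\\
|\tau'-2\tau|&\le K(p_0+\dots+p_4).
\end{aligned}\tag{14}$$

Use an eigenbasis of $\operatorname{Tr}\rho_j^\circ(\varphi)$, with eigenvalues $\alpha_i$. The derivative of the truncation multiplies entry $(i,l)$ by $1$ if both indices are retained, by $\alpha_i/(\alpha_i-\alpha_l)$ if only $i$ is, and by $0$ if neither is. Consequently it increases $p_0'$ by a factor of at most $d^2/(d^2-1)$. It turns the $Q'$ block into $\psi'\zeta'^\top+\zeta'\psi'^\top$, with $\|\zeta'\|$ at most $1/\beta$ times the trace norm of that block.

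Thus $p_1'=0$. Moreover, any summand of $\operatorname{Tr}X$ of trace norm one contributes $O(1/d)$ to $p_0'$ and $O(1)$ to each other coordinate. By linearity, the following four observations complete the proof of (14).

1. *The part involving $Y$.* Reshape $F$ and $Y$ into $\check F$ and $\check Y$ by moving the next mode into the rows. The partial trace of this part is $\check F^\top\check Y+\check Y^\top\check F$. We have
$$\check F^\top\check F=H_{j+1}+\Psi_{j+1}\operatorname{diag}(\mu_a^2)\Psi_{j+1}^\top.$$
So $\check F=UF'+\check FQ'$ for an isometry $U$, and $\|\check FQ'\|\le\sqrt3$. The term $UF'$ contributes an operator with zero $Q'$ block, whose $Y$ coordinate has norm at most $p_0$. The remainder has trace norm at most $4p_0$.

2. *The part involving $\zeta_\perp$.* Let $\psi_s$ and $\zeta_s$ be the slices of $\psi$ and $\zeta_\perp$ along the next mode. The partial trace of this part, applied to $\psi'$, equals
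$$\sum_s\langle\zeta_s,\psi'\rangle\psi_s+\sum_s\langle\psi_s,\psi'\rangle\zeta_s.$$
The first sum lies in $\mathcal V_{j+1}$. Only the symbols $\mathtt m_l$ contribute to the second, which has norm at most $\sqrt2\,p_2/8$. The multiplier in the directions defining $\zeta_\perp'$ is one. So the contribution to $p_2'$ is at most $p_2/2$.

3. *The parts involving $\xi_0$, $\xi_2$ and $\tau$.* The $\xi_2$ part has zero partial trace. By (9), the $\xi_0$ part changes only the discarded coefficient of $Z_{j+1}Z_{j+1}^\top$. Both therefore map to zero. The $\tau$ part maps exactly to $2\tau$ times the next tangent vector, by (10).

4. *The part involving $\xi_1$.* By (9), its image has only the coordinates $\xi_0'$ and $\xi_1'$. In the plane spanned by $(1,0,0)$ and $(0,u_{2\varphi})$, the matrix $J$ has eigenvectors $(1,\pm1)/\sqrt2$ and eigenvalues $1$ and $1-2\beta$. Its perturbation there is $2\sqrt2\,\beta\xi_1\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The multiplier formula gives $\xi_1'=(\frac52\beta-\frac12)\xi_1$.

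*An adapted norm.* Put $q=\sum_{i=1}^4(8K)^{-i}p_i$. By (14), $q'\le\frac34q+\frac14p_0$. Hence $p=p_0+4K(8K)^4q/d$ satisfies

$$p'\le(1+K'/d)\,p,\qquad|\tau'-2\tau|\le\Lambda p. \tag{15}$$

The norm $\|X\|_*=p+|\tau|$ is within a factor $\Lambda$ of the trace norm. For fixed $X$, both $p$ and $\tau$ are Lipschitz in $\varphi$ with constant $\Lambda\|X\|_1$.

*Nearby trajectories stay near the circles.* Let $\|\mathcal C-\mathcal C_\omega\|\le e_0$, where $e_0$ is a sufficiently high negative power of $d$. Write $\rho_j=\rho_j^\circ(\varphi_j)+X_j$, starting from $\varphi_1=\omega$. Choose $\varphi_{j+1}=2\varphi_j+\tau'$, where $\tau'$ is the tangent coordinate of $DT(\rho_j^\circ(\varphi_j))X_j$.

This choice cancels the tangent part to first order. Taylor's formula and (15) then give

$$\|X_{j+1}\|_*\le(1+K'/d)\|X_j\|_*+\Lambda\|X_j\|_*^2.$$

There are fewer than $d$ steps, so induction gives $\|X_j\|_*\le e^{K'+1}\|X_1\|_*\le\Lambda e_0$. Also $|\varphi_{j+1}-2\varphi_j|\le\Lambda e_0$. Since $\sqrt{1-\beta}<0.997$, Weyl's inequality yields the stated bounds on $t_j$ and $\sigma_5(A_j)$.

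*Derivatives keep doubling.* Let $\dot\rho_j$ be the derivative of $\rho_j$ at $\mathcal C$ in the direction $\partial_\omega\mathcal C_\omega$, which has norm $1/\sqrt2$. Denote its coordinates at $(j,\varphi_j)$ by $p^{(j)}$ and $\tau^{(j)}$. For some $\eta=\Lambda e_0$, the preceding estimates give $p^{(1)}+|\tau^{(1)}-1|\le\eta$ and

$$\begin{aligned}
p^{(j+1)}&\le(1+K'/d)\,p^{(j)}+\eta\big(p^{(j)}+|\tau^{(j)}|\big),\\
|\tau^{(j+1)}-2\tau^{(j)}|&\le\Lambda p^{(j)}+\eta\big(p^{(j)}+|\tau^{(j)}|\big).
\end{aligned}$$

Choose $e_0$ so that $\Lambda\sqrt\eta+2\eta\le1/d$. For large $d$, these inequalities preserve the cone $p^{(j)}\le\sqrt\eta\,|\tau^{(j)}|$, and within it $|\tau^{(j+1)}|\ge(2-1/d)|\tau^{(j)}|$. Thus $\|\dot\rho_{d-1}\|_1\ge2^d/\Lambda$.

Finally, $\rho_{d-1}$ is a Gram operator of $\Phi(\mathcal C)$, so $\|\dot\rho_{d-1}\|_1\le2\|\mathcal C\|\,\kappa(\mathcal C)\le\Lambda\,\kappa(\mathcal C)$. Therefore $\kappa(\mathcal C)\ge2^dd^{-c}$ for a sufficiently large constant $c$. ∎
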